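# Exact Finite-Time Lower Bounds for the Two-Armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We obtain lower bounds for the two-armed bandit problem that are attained exactly at finite times. Suppose first that both reward distributions belong to the same one-parameter natural exponential family. We show that the behavior of an allocation rule when the arms are identical determines a lower bound on its regret in every configuration, and that one threshold rule attains this bound in *all* configurations and at *all* times. The threshold rule earns a stochastically larger total reward and pulls the worse arm stochastically less often. For example, Thompson sampling for Bernoulli rewards with beta priors is strictly beaten by a single rule at every time $n\ge3$ and for all distinct means in $(0,1)$. Next, for any dominated class of two-armed configurations and any horizon, we show that the minimax regret equals the value of an optimal coupling problem in which allocation rules do not appear. With $K$ arms the coupling bound is tight within a factor $K/2$, and this factor cannot be reduced.

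**Key Words:** two-armed bandit, lower bound, minimax regret, complete class, coupling, Thompson sampling

## 1 Introduction

In the two-armed bandit problem a player repeatedly pulls one of two arms, and each pull pays an independent reward from the unknown distribution of that arm. If the means differ by $\Delta$, the regret at time $n$ is $\Delta$ times the expected number of pulls of the worse arm. Lai and Robbins [15] found the exact logarithmic growth of the regret, as $n\to\infty$, for the best rules that perform well in every configuration. Kulkarni and Lugosi [14] asked what can be said at a fixed time. By comparing two configurations, they bounded the minimax regret from below by a multiple of $n\Delta/2$, the regret of random guessing.

Further finite-time bounds were obtained in [2, 10], and general classes of configurations are treated in [3, 9]. These bounds pass through divergence inequalities and in general are not attained. They lose lower-order terms, constant factors, or factors that grow with the class. Dynamic programming gives the optimum for one prior and one horizon, and explicit solutions are known in special cases [8, 12].

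In this paper we give exact bounds of both the Lai–Robbins kind and the minimax kind. The first applies when the two arms belong to a common natural exponential family. Call a configuration a tie if the arms are identical. No regret is incurred at a tie. Nevertheless, the way a rule divides its pulls at ties determines the best distribution of regret that it can have in every other configuration. One rule, which needs no horizon, attains all of these bounds together (Theorem 1). This yields a procedure that improves a given rule everywhere at once, and it identifies the rules that admit no such improvement. A version for two configurations needs no parametric model (Theorem 2).

The minimax bound applies to any dominated class (Theorem 3). In hypothesis testing, the smallest sum of the two error probabilities equals the largest probability with which samples from the two hypotheses can be made to coincide. We prove the corresponding identity for two-armed bandits. For a symmetric class with gap $\Delta$, it says that the minimax regret is exactly $n\Delta/2$ times an optimal coupling probability. The theorem also covers tail probabilities and several horizons at once. The identity fails for three or more arms, and we determine the largest factor by which it can fail.

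The closest predecessor of Theorem 1 that we know is the work of Fabius and van Zwet [7], who proved monotonicity properties of Bernoulli rules that are admissible for expected regret at one fixed horizon. Stochastic optimality of the myopic rule in Feldman's Bernoulli problem is proved in [5]. For sequential tests based on one stream of observations, Weiss [21] showed that any test is stochastically improved by a likelihood ratio test with varying thresholds. We also borrow the conditioning used for uniformly most powerful unbiased tests [16, Ch. 4].

Theorem 3 is related to two-parameter optimal stopping, where the special role of dimension two is well known [6, 13], and to the max-flow interpretation of optimal stopping in [4]. Modified reward tables are used for lower bounds in [19]. The factor $K/2$ comes from Lovász's theorem on partite hypergraphs [17]; our rounding argument and extremal example adapt ideas from that work and from [1].

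## 2 Formulation and Lower Bounds

A configuration $\Theta=(\theta_1,\theta_2)$ assigns to arm $i$ a density $f_{\theta_i}$ with finite mean $m_i$. Densities are taken with respect to one $\sigma$-finite measure $\lambda$ on the real line. We draw the rewards in advance as a *table* $\omega=(X_{i,k})$ of independent variables, where $X_{i,k}$ has density $f_{\theta_i}$ and is paid at the $k$th pull of arm $i$.

An allocation rule $\Phi$ chooses each arm as a measurable function of the earlier choices and rewards and of a random seed independent of the table. We write $P_\Theta$ and $E_\Theta$ for probability and expectation, and show the rule as a superscript when necessary. Up to time $t$, let $T_i(t)$ be the number of pulls of arm $i$, let $S_t$ be the total reward, and let $Y_t$ be the reward received from arm 1. With $\Delta_i=\max_j m_j-m_i$, the regret is

$$R_n(\Phi,\Theta)=\sum_i\Delta_i\,E_\Theta T_i(n).$$

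We begin with a natural exponential family

$$f_\theta(x)=e^{\theta x-\kappa(\theta)},\qquad\theta\in J,\tag{1}$$

where $J$ is an open interval and $\lambda$ is not concentrated at one point. The Bernoulli, Poisson, and exponential distributions are of this form, as are the normal distributions with a given variance. The configurations are all pairs in $J^2$, and those with $\theta_1=\theta_2$ are the *ties*. Two rules *agree on ties* if, for every tie and every $t$, they give $T_1(t)$ the same distribution.

A rule is a *threshold rule* if there are Borel functions $c_{a,b}:\mathbb R\to[-\infty,\infty]$ such that the following holds almost surely. After $a$ pulls of arm 1 and $b$ pulls of arm 2, with $t=a+b$, the rule pulls arm 1 if $Y_t>c_{a,b}(S_t)$ and arm 2 if $Y_t<c_{a,b}(S_t)$. In case of equality it may do anything. The null sets involved are the same for all configurations in $J^2$.

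**Theorem 1** *Let both arms belong to the family (1). Every allocation rule $\Phi$ agrees on ties with some threshold rule. Let $\Psi$ be any such threshold rule. Then for every configuration $\Theta$ that is not a tie, with worse arm $i$, and for all $n$, $k$, and $s$,*

$$P^\Phi_\Theta\{T_i(n)>k\}\ \ge\ P^\Psi_\Theta\{T_i(n)>k\},\tag{2}$$

$$P^\Phi_\Theta\{S_n>s\}\ \le\ P^\Psi_\Theta\{S_n>s\}.\tag{3}$$

*In particular, $R_n(\Phi,\Theta)\ge R_n(\Psi,\Theta)$. This last inequality is strict if the $n$th choice of $\Phi$ disobeys the thresholds of $\Psi$ with positive probability.*

The right-hand sides depend on $\Phi$ only through its behavior at ties. They are therefore lower bounds on the regret of all rules with that behavior, and no better bounds are possible. The construction of $\Psi$ runs forward in time.

**Example.** Let the rewards be Bernoulli, and suppose that $\Phi$ depends only on the state $(a,b,Y_t,S_t)$. Follow the distribution of the state under both rules when both means are $1/2$. For each $(a,b,s)$, compute the probability that $\Phi$ reaches counts $(a,b)$ with total reward $s$ and then pulls arm 1. Let $\Psi$ send the same probability mass to arm 1, taking its own states with these values of $(a,b,s)$ in decreasing order of $Y_t$. Up to time $n$, this takes $O(n^4)$ arithmetic operations and evaluations of $\Phi$.

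**Example.** Suppose each arm has an index depending on the time, its number of pulls, and its total reward, and nondecreasing in the last of these. Pulling the arm with the larger index, and arm 1 when they are equal, is a threshold rule. Thus no rule that agrees on ties with such an upper confidence bound rule has smaller regret than it in any configuration at any time.

Call $\Phi$ *improvable* if some rule $\Psi$ satisfies (2) for all $\Theta$ that are not ties and all $n,k$, with at least one strict inequality.

**Corollary 1** *In the family (1), a rule is improvable if and only if it is not a threshold rule.*

**Proof.** Theorem 1 improves every rule that is not a threshold rule. Conversely, let $\Phi$ be a threshold rule and let $\Psi$ be any rule satisfying (2) throughout. The difference $P^\Psi_\Theta\{T_1(n)>k\}-P^\Phi_\Theta\{T_1(n)>k\}$ is continuous in $\Theta$, nonnegative for $\theta_1>\theta_2$, and nonpositive for $\theta_1<\theta_2$. Hence the rules agree on ties. Theorem 1, with their roles exchanged, gives equality in (2). □

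**Corollary 2** *In the family (1), suppose that $\Phi$ gives each arm positive probability after every history. Then one rule $\Psi$ satisfies (2), (3), and $R_n(\Psi,\Theta)<R_n(\Phi,\Theta)$ for every $n\ge3$ and every $\Theta$ that is not a tie.*

**Proof.** Take $\Psi$ from Theorem 1. On almost every table, $\Phi$ may reach counts $(1,n-2)$ and then pull either arm. If it obeyed the threshold there, $X_{1,1}$ would almost surely be a function of $X_{1,1}+X_{2,1}+\cdots+X_{2,n-2}$. At a tie, exchangeability would give $X_{1,1}=X_{2,1}$ almost surely. This is impossible for independent nondegenerate variables. □

Corollary 2 applies to Thompson sampling [20] with independent beta priors for Bernoulli rewards, or independent normal priors for normal rewards. Sellke and Valiant [18] proved that, for independent arms and on average over its prior, Thompson sampling pulls suboptimal arms at most twice as often as any other rule. Corollary 2 is a comparison in the opposite direction, and it holds in each configuration separately.

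The improvement can even be made without knowing the family.

**Proposition 1** *For every rule $\Phi$ there is one rule $\Psi$ for which (2) and (3) hold in all families of the form (1) simultaneously.*

We now leave exponential families. Let $\Theta$ and $\Theta'$ be two configurations such that, for each $i$, the densities $f_{\theta_i}$ and $f_{\theta_i'}$ vanish on the same set. Put $z_i=\log(f_{\theta_i}/f_{\theta_i'})$, with $z_i=0$ on that set, and let $\xi_i$ have the distribution of $z_i(X_{i,1})$ under $\Theta'$. Given a rule, let

$$\alpha_{a,b}=P_{\Theta'}\{T_1(a+b+1)>a\}.$$

Starting from $g_{a,-1}=\alpha_{a,-1}=0$, define

$$g_{a,b}(u)=\min\Big\{E\,g_{a-1,b}(u-\xi_1),\ \ E\,g_{a,b-1}(u-\xi_2)+\alpha_{a,b}-\alpha_{a,b-1}\Big\}.\tag{4}$$

For $a=0$, the first entry is read as the probability that a sum of $b$ independent copies of $\xi_2$ exceeds $u$.

**Theorem 2** *For any two such configurations, any allocation rule, and all $a,b\ge0$,*

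$$P_\Theta\{T_2(a+b+1)>b\}\ \ge\ 1-\int_{-\infty}^{\infty}e^u g_{a,b}(u)\,du.$$

*One rule with the same numbers $\alpha_{a,b}$ attains equality for all $a,b$. At counts $(a,b)$ it compares the observed log-likelihood ratio with a constant $c_{a,b}$. It pulls arm 1 above this constant and arm 2 below it, and at equality it tosses a coin whose bias depends only on $(a,b)$.*

**Remark.** Theorem 2 is an exact change-of-measure inequality. Lemma 1 of [14], in the version of May 1999, asserts that $P_\Theta\{T_1(n)=k\}/P_{\Theta'}\{T_1(n)=k\}$ has a positive lower bound that does not depend on the rule. This fails for normal rewards when arm 1 has the smaller mean under $\Theta'$. Take $n=2$, $k=1$, and the rule that starts with arm 1 and leaves it only after a reward below $-M$. The ratio tends to zero as $M\to\infty$. We do not use that lemma.

Theorem 2 shows that two configurations can be exactly as hard as a much larger class.

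**Corollary 3** *Let $\Theta\in\mathcal S_1$ and $\Theta'\in\mathcal S_2$ be as in Theorem 2. Suppose that, for $i=1,2$, the variable $z_i(X_{i,1})$ is stochastically smallest over $\mathcal S_1$ at $\Theta$, and stochastically largest over $\mathcal S_2$ at $\Theta'$. Then for every $n$,*

$$\inf_\Phi\max\Big(\sup_{\mathcal S_1}E\,T_2(n),\ \sup_{\mathcal S_2}E\,T_1(n)\Big)=\inf_\Phi\max\big(E_\Theta T_2(n),\ E_{\Theta'}T_1(n)\big).$$

**Proof.** On the right it suffices to consider the rules described in Theorem 2. Run such a rule with the same coins on two tables, where every $z_i(X_{i,k})$ is at least as large in the second table. Whenever the runs have equal counts, the second pulls arm 1 if the first does. Hence $T_1(t)$ is always at least as large in the second run. By the assumed orderings, the suprema on the left are therefore attained at $\Theta$ and $\Theta'$. □

Huber [11] constructed a pair with this ordering property for disjoint $\epsilon$-contamination neighborhoods of two distributions with positive densities. Corollary 3, whose proof does not require the other members of the classes to have densities, therefore applies to such neighborhoods.

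We turn to the minimax problem for general classes. Fix $n$ and allow $K\ge2$ arms, so that a table is a point of $\mathbb R^{K\times n}$. Let $\mathcal S$ be any class of configurations with densities with respect to $\lambda$. For arbitrary finite weights $\ell_i\ge0$, define the risk

$$L(\Phi,\Theta)=\sum_{i=1}^K\ \sum_{0\le k<t\le n}\ell_i(\Theta,k,t)\,P_\Theta\{T_i(t)>k\}.\tag{5}$$

The regret corresponds to $\ell_i=\Delta_i\mathbf 1\{t=n\}$. The class may list a configuration several times with different weights.

The *box* $(k_1,\ldots,k_K)$ of a table consists of the first $k_j$ entries of each row $j$. Consider triples $v=(\omega,k,t)$, where $\omega$ is a table and $0\le k<t\le n$. We call $(v_1,\ldots,v_K)$, with $v_i=(\omega^i,k_i,t_i)$, a *conflict* if

$$k_1+\cdots+k_K<\min_i t_i$$

and the tables $\omega^1,\ldots,\omega^K$ coincide on the box $(k_1,\ldots,k_K)$. For a finitely supported prior $\pi$ on $\mathcal S$, define measures on triples by

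$$\mu_i(d\omega,k,t)=\sum_\Theta\pi(\Theta)\,\ell_i(\Theta,k,t)\,P_\Theta(d\omega).$$

Let $C(\pi)$ be the supremum of the total masses of measures on conflicts whose $i$th marginal is at most $\mu_i$ for every $i$.

**Theorem 3** *For two arms, any such class $\mathcal S$, any $n$, and any risk (5),*

$$\min_\Phi\ \sup_{\Theta\in\mathcal S}L(\Phi,\Theta)=\sup_\pi C(\pi).$$

*For $K$ arms, the left side lies between $\sup_\pi C(\pi)$ and $(K/2)\sup_\pi C(\pi)$, and the Bayes risk of each $\pi$ lies between $C(\pi)$ and $(K/2)C(\pi)$. For every $K$ the factor $K/2$ is best possible, even for the regret with normal rewards.*

Thus, for two arms, a system of requirements $L(\Phi,\Theta)\le1$ can be met unless a coupling shows that it cannot. We do not have a closed form for the optimal coupling in general.

To compare with random guessing, let $P$ and $P'$ be distributions of two-armed tables. Consider all joint distributions of $(\omega,\omega',k_1,k_2)$ in which $\omega\sim P$, $\omega'\sim P'$, each $k_i$ is uniform on $\{0,\ldots,n-1\}$, $k_2$ is independent of $\omega$, and $k_1$ is independent of $\omega'$. Put

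$$\Lambda_n(P,P')=\sup\ \Pr\{k_1+k_2<n,\ \ \omega=\omega'\text{ on the box }(k_1,k_2)\}.$$

**Corollary 4** *If arm 1 is better by $\Delta>0$ under $\Theta$ and arm 2 is better by $\Delta$ under $\Theta'$, then*

$$\inf_\Phi\frac{R_n(\Phi,\Theta)+R_n(\Phi,\Theta')}2=\frac{n\Delta}2\,\Lambda_n(P_\Theta,P_{\Theta'}).$$

*If all members of a two-armed class $\mathcal S$ have gap $\Delta$, and $\mathcal S$ is closed under exchanging the arms, its minimax regret is $(n\Delta/2)\sup\Lambda_n(P,P')$. Here $P$ and $P'$ range over finite mixtures of the table distributions in which arm 1 and arm 2, respectively, is better.*

**Proof.** If the prior gives each arm probability $1/2$ of being better, both $\mu_1$ and $\mu_2$ have mass $n\Delta/2$. Any measure with smaller marginals then extends to a full coupling, so $C(\pi)=(n\Delta/2)\Lambda_n$. In the symmetric case such priors suffice, because the Bayes regret is concave in the prior and unchanged by exchanging the arms. □

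Taking $k_1+k_2=n-1$ shows that $\Lambda_n$ is at least one minus the total variation distance between $P$ and $P'$. This recovers the conclusion of [14] that random guessing is nearly minimax when two such configurations are hard to distinguish.

## 3 A Comparison Lemma and a Covering Lemma

Both lemmas concern the way a rule leaves a box. A rule asks for an entry outside the box $(k_1,\ldots,k_K)$ no later than time $k_1+\cdots+k_K+1$. Until then it sees only entries of the box. Therefore *the arm through which it first leaves the box is determined by the seed and the entries of the box*.

For two arms, put

$$A_{a,b}=\{T_1(a+b+1)>a\}.$$

Its complement is $\{T_2(a+b+1)>b\}$, so $A_{a,b}$ is the event that the rule leaves the box $(a,b)$ through arm 1. The definition makes $A_{-1,b}$ the sure event and $A_{a,-1}$ empty. Since $A_{a,b-1}=\{T_1(a+b)>a\}$ and $A_{a-1,b}=\{T_1(a+b)\ge a\}$, we have

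$$A_{a,b-1}\subset A_{a,b}\subset A_{a-1,b}.$$

Say that the rule *visits* $(a,b)$ if $T_1(a+b)=a$. Then $A_{a,b}\setminus A_{a,b-1}$ is the event that it visits $(a,b)$ and next pulls arm 1. Likewise, $A_{a-1,b}\setminus A_{a,b}$ is the event that it visits $(a,b)$ and next pulls arm 2.

Fix a configuration $\Theta'$ and Borel functions $z_1,z_2:\mathbb R\to\mathbb R$ and $w:\mathbb R\to\mathbb R^d$, where $1\le d\le\infty$. Put

$$Z_{a,b}=\sum_{k\le a}z_1(X_{1,k})+\sum_{k\le b}z_2(X_{2,k}),\qquad W_{a,b}=\sum_{k\le a}w(X_{1,k})+\sum_{k\le b}w(X_{2,k}).$$

A rule *obeys* a Borel function $c:\mathbb R^d\to[-\infty,\infty]$ at $(a,b)$ if, $P_{\Theta'}$-almost surely on a visit there, it pulls arm 1 when $Z_{a,b}>c(W_{a,b})$ and arm 2 when $Z_{a,b}<c(W_{a,b})$. A *$(Z,W)$-rule* is one that obeys some $c_{a,b}$ at every $(a,b)$. For any rule and any Borel set $B$, define

$$\begin{aligned}
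\alpha_{a,b}(B)&=P_{\Theta'}\{A_{a,b},\ W_{a,b}\in B\},\\
G_{a,b}(u,B)&=P_{\Theta'}\{A_{a,b},\ Z_{a,b}>u,\ W_{a,b}\in B\}.
\end{aligned}$$

We call the measures $\alpha_{a,b}$ the *sizes* of the rule.

**Lemma 1** *For every rule $\Phi$ there is a $(Z,W)$-rule with the same sizes. If $\Psi$ is any such rule, with thresholds $c_{a,b}$, then*

$$G^\Phi_{a,b}(u,B)\le G^\Psi_{a,b}(u,B)\qquad\text{for all }a,b,u,B.$$

*If, for some $(a,b)$, equality holds for $B=\mathbb R^d$ and almost every $u$, then $\Phi$ obeys $c_{a,b}$ at $(a,b)$.*

**Proof.** We construct $\Psi$ by induction. Suppose that its first $t$ choices have been defined and that its sizes equal those of $\Phi$ for $a+b<t$. Let $a+b=t$. For $a\ge1$, the entry $X_{1,a}$ is independent of $(A_{a-1,b},W_{a-1,b})$, so

$$P_{\Theta'}\{A_{a-1,b},\ W_{a,b}\in B\}=E_{\Theta'}\,\alpha_{a-1,b}\big(B-w(X_{1,1})\big).$$

This probability is therefore the same for both rules, as it trivially is for $a=0$. The same argument applies to $P_{\Theta'}\{A_{a,b-1},W_{a,b}\in B\}$. Subtracting, the rules have the same probability $\nu(B)$ of visiting $(a,b)$ with $W_{a,b}\in B$.

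Let $q(y)$ be the conditional probability that $\Phi$ pulls arm 1, given that it visits $(a,b)$ with $W_{a,b}=y$. Let $F_y$ be the conditional distribution of $Z_{a,b}$, given that $\Psi$ visits $(a,b)$ with $W_{a,b}=y$. Set

$$c_{a,b}(y)=\inf\{u:F_y((u,\infty))\le q(y)\}.$$

Let $\Psi$ obey this threshold. At equality, let it toss a fresh coin, with the bias chosen so that its conditional probability of pulling arm 1 is also $q(y)$. The threshold and the bias are Borel functions of $y$; if $\nu=0$ they are arbitrary. For both rules we now have

$$\alpha_{a,b}(B)=P_{\Theta'}\{A_{a,b-1},\ W_{a,b}\in B\}+\int_Bq\,d\nu,$$

which completes the construction.

For the comparison, fix $(a,b)$ and omit it from the subscripts of $Z$, $W$, $G$, and $c$. For any rule, define

$$\begin{aligned}
H_1(u,B)&=P_{\Theta'}\{A_{a-1,b},\ Z>u,\ W\in B\},\\
H_2(u,B)&=P_{\Theta'}\{A_{a,b-1},\ Z>u,\ W\in B\}+P_{\Theta'}\{A_{a,b}\setminus A_{a,b-1},\ W\in B\}.
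\end{aligned}$$

The nesting of the three events gives

$$\begin{aligned}
(H_1-G)(u,B)&=P_{\Theta'}\{\text{arm 2 is pulled at }(a,b),\ Z>u,\ W\in B\},\\
(H_2-G)(u,B)&=P_{\Theta'}\{\text{arm 1 is pulled at }(a,b),\ Z\le u,\ W\in B\}.
\end{aligned}\tag{6}$$

Thus $G\le H_1$ and $G\le H_2$. If the rule obeys $c$, then for every $u$,

$$G(u,\cdot)=H_1(u,\cdot)\ \text{ on }\{c\le u\},\qquad G(u,\cdot)=H_2(u,\cdot)\ \text{ on }\{c>u\}.\tag{7}$$

Conversely, suppose that (7) holds for all $u$ in a countable dense set. If $Z>c(W)$, then $Z>u\ge c(W)$ for some $u$ in that set, and if $Z<c(W)$, then $Z\le u<c(W)$ for some such $u$. By (6), the rule obeys $c$.

Using again the independence of the last entry of each row, we obtain

$$\begin{aligned}
H_1(u,B)&=E_{\Theta'}\,G_{a-1,b}\big(u-z_1(X_{1,1}),\,B-w(X_{1,1})\big),\\
H_2(u,B)&=E_{\Theta'}\,G_{a,b-1}\big(u-z_2(X_{2,1}),\,B-w(X_{2,1})\big)\\
&\qquad+\alpha_{a,b}(B)-E_{\Theta'}\,\alpha_{a,b-1}\big(B-w(X_{2,1})\big).
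\end{aligned}\tag{8}$$

The first formula holds for $a\ge1$; for $a=0$, $H_1$ does not depend on the rule. In the second, terms with subscript $-1$ are zero.

Now use induction on $a+b$. Since the sizes agree, (8) and the induction hypothesis give $H_j^\Phi\le H_j^\Psi$ for $j=1,2$. Hence

$$G^\Phi(u,\cdot)\le H_j^\Phi(u,\cdot)\le H_j^\Psi(u,\cdot)=G^\Psi(u,\cdot),\tag{9}$$

with $j=1$ on $\{c\le u\}$ and $j=2$ on $\{c>u\}$. This proves the inequality.

Finally, ordered finite measures with equal total mass coincide. Under the last hypothesis of the lemma, (9) is thus a chain of equalities for almost every $u$. So $\Phi$ satisfies (7) on a countable dense set, and it obeys $c$. □

The second lemma concerns $K$ arms. For a deterministic rule, let $D_i$ be the set of triples $(\omega,k,t)$ such that $T_i(t)>k$ on the table $\omega$. Call sets of triples $(D_1',\ldots,D_K')$ a *cover* if every conflict has $v_i\in D_i'$ for some $i$.

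**Lemma 2** *The sets $D_i$ of any deterministic rule form a cover. Conversely, if the entries of all tables are restricted to a finite set, then for every cover $(D_i')$ there is a deterministic rule with $D_i\subset D_i'$ for all $i$.*

**Proof.** The tables of a conflict coincide on its box, so on all of them the rule leaves the box through the same arm $i$. It does so by time $\sum_jk_j+1\le t_i$. Hence $v_i\in D_i$.

For the converse, suppose that the current counts are $(k_1,\ldots,k_K)$, with $\sum_jk_j<n$. Let $N_i$ be the set of triples $(\omega,k_i,t)$ such that $t>\sum_jk_j$ and $\omega$ agrees with the rewards seen so far. Every element of $N_1\times\cdots\times N_K$ is a conflict. If each $N_i$ had an element outside $D_i'$, these elements would form an uncovered conflict. Hence $N_i\subset D_i'$ for some $i$, and we let the rule pull the first such arm.

If $T_i(t)>k$ on $\omega$, then the $(k+1)$st pull of arm $i$ took place by time $t$. When that pull was chosen, $(\omega,k,t)$ belonged to $N_i\subset D_i'$. □

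## 4 Proofs of the Theorems

**Proof of Theorem 1.** Take $z_1(x)=w(x)=x$ and $z_2=0$. On a visit to $(a,b)$ we have $Z_{a,b}=Y_{a+b}$ and $W_{a,b}=S_{a+b}$, so the $(Z,W)$-rules are the threshold rules.

Let the sizes be taken at any tie $\Theta'=(\theta',\theta')$. Since $A_{a,b}$ depends only on the seed and the box,

$$P_{(\theta,\theta)}(A_{a,b})=e^{-(a+b)(\kappa(\theta)-\kappa(\theta'))}\int e^{(\theta-\theta')y}\,\alpha_{a,b}(dy).$$

A Laplace transform that is finite on an open interval determines the measure. Thus two rules agree on ties if and only if they have the same sizes at $\Theta'$. The existence of $\Psi$ follows from Lemma 1.

Now let $\Theta=(\theta_1,\theta_2)$ with $\eta=\theta_1-\theta_2\ne0$, and choose $\Theta'=(\theta_2,\theta_2)$. The likelihood ratio on the box $(a,b)$ is $e^{\eta Z_{a,b}-a\delta}$, where $\delta=\kappa(\theta_1)-\kappa(\theta_2)$. We have

$$e^{\eta Z}=\begin{cases}\eta\int e^{\eta u}\,\mathbf 1\{Z>u\}\,du,&\eta>0,\\[2pt]|\eta|\int e^{\eta u}\,\mathbf 1\{Z\le u\}\,du,&\eta<0.\end{cases}$$

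Since the sizes agree, in both cases

$$\begin{aligned}
\sigma_{a,b}(B)&:=P^\Psi_\Theta\{A_{a,b},W_{a,b}\in B\}-P^\Phi_\Theta\{A_{a,b},W_{a,b}\in B\}\\
&=\eta\,e^{-a\delta}\int e^{\eta u}\big(G^\Psi_{a,b}-G^\Phi_{a,b}\big)(u,B)\,du.
\end{aligned}\tag{10}$$

By Lemma 1, $\eta\,\sigma_{a,b}$ is a nonnegative measure. The mean is strictly increasing in $\theta$, so arm 1 is better exactly when $\eta>0$. Taking $B=\mathbb R$ and $a+b=n-1$ proves (2). Summing over $k$ gives

$$R_n(\Phi,\Theta)-R_n(\Psi,\Theta)=|m_1-m_2|\sum_{a+b=n-1}|\sigma_{a,b}(\mathbb R)|.$$

If this vanishes, then (10) and the last part of Lemma 1 show that $\Phi$ obeys $c_{a,b}$ whenever $a+b=n-1$. This proves the assertion about strictness.

To prove (3), note that $S_n=W_{T_1(n),\,n-T_1(n)}$. Telescoping over $a<T_1(n)$ gives

$$\mathbf 1\{S_n>s\}=\mathbf 1\{W_{0,n}>s\}+\sum_{a+b=n-1}\mathbf 1_{A_{a,b}}\big(\mathbf 1\{W_{a+1,b}>s\}-\mathbf 1\{W_{a,b+1}>s\}\big).$$

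Given the seed and the box $(a,b)$, the expression in parentheses has expectation $h(W_{a,b})$, where

$$h(y)=P_\Theta\{X_{1,1}>s-y\}-P_\Theta\{X_{2,1}>s-y\}.$$

The family (1) has monotone likelihood ratio, so $\eta h\ge0$. Therefore

$$P^\Psi_\Theta\{S_n>s\}-P^\Phi_\Theta\{S_n>s\}=\sum_{a+b=n-1}\int h\,d\sigma_{a,b}\ \ge\ 0.\qquad\square$$

**Proof of Proposition 1.** Keep $z_1$ and $z_2$ as above, and take $w(x)=(x,x^2,x^3,\ldots)$. Knowing $W_{a,b}$ is then equivalent to knowing the multiset $M$ of the $a+b$ entries of the box. Let $\bar\alpha_{a,b}(M)$ be the probability of $A_{a,b}$ when $M$ is placed in the box in uniformly random order.

Under this placement, the probabilities of $A_{a-1,b}$ and $A_{a,b-1}$ are averages of $\bar\alpha_{a-1,b}$ and $\bar\alpha_{a,b-1}$ over the multisets obtained by deleting one element of $M$. (For $a=0$ the first is 1, and for $b=0$ the second is 0.) So the construction in Lemma 1 can be carried out for each $M$ with these permutation probabilities. It gives a $(Z,W)$-rule $\Psi$ with the same functions $\bar\alpha_{a,b}$ as $\Phi$, and it refers to no reward distribution.

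At any tie of any family, the order of the entries given $M$ is uniform, so the two rules have the same sizes. The proofs of (2) and (3) now apply, with the first coordinate of $W$ in place of $W$ in the telescoping sum. □

**Proof of Theorem 2.** Apply Lemma 1 with $w=0$ and the given $z_i$. The sizes reduce to the numbers $\alpha_{a,b}$, and the rule $\Psi$ constructed there has the stated form. By (6) and (7), it satisfies $G=\min(H_1,H_2)$. By (8), this is the recursion (4), so $G^\Psi_{a,b}=g_{a,b}$. For any rule with these sizes,

$$P_\Theta(A_{a,b})=E_{\Theta'}\big[e^{Z_{a,b}}\mathbf 1_{A_{a,b}}\big]=\int e^uG_{a,b}(u)\,du\le\int e^ug_{a,b}(u)\,du,$$

with equality for $\Psi$. Taking complements proves the theorem. □

**Proof of Theorem 3.** Fix $\pi$ and let $r(\pi)$ be its Bayes risk. The average risk of a deterministic rule is $\sum_i\mu_i(D_i)$. If $\gamma$ is a measure on conflicts with marginals at most $\mu_i$, then by Lemma 2 its mass is at most

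$$\sum_i\gamma\{v_i\in D_i\}\le\sum_i\mu_i(D_i).$$

Averaging over the seed gives $C(\pi)\le r(\pi)$.

For the upper bound, suppose first that the entries take finitely many values. By linear programming duality, there are functions $x_i\ge0$ on triples such that $\sum_ix_i(v_i)\ge1$ on every conflict and $\sum_i\int x_i\,d\mu_i=C(\pi)$.

There are random variables $U_1,\ldots,U_K$, each uniform on $[0,2/K]$, whose sum is 1. To obtain them, let $V$ be uniform on $[0,1]$ and use pairs $(V,1-V)$. If $K$ is odd, use also one triple $(V,V',3/2-V-V')$, where $V'=V+1/2$ modulo 1. All these variables are uniform on $[0,1]$ and their sum is $K/2$, so it remains to multiply them by $2/K$.

The sets $D_i'=\{v:x_i(v)\ge U_i\}$ form a cover, since $x_i(v_i)<U_i$ for all $i$ would give $\sum_ix_i(v_i)<1$. Moreover,

$$E\sum_i\mu_i(D_i')\le\frac K2\sum_i\int x_i\,d\mu_i=\frac K2\,C(\pi).$$

Some value of $(U_i)$ does at least as well as this average, so Lemma 2 gives $r(\pi)\le(K/2)C(\pi)$.

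For general rewards, round each entry down to a multiple of $1/m$ and truncate it to $[-m,m]$. Let $\mu_i^m$ be the image of $\mu_i$. A rule for rounded tables is also a rule for the original tables, with the same risk. By the finite case, there is a measure $\gamma_m$ on conflicts with marginals at most $\mu_i^m$ and mass at least $2r(\pi)/K$.

As $m\to\infty$, the measures $\mu_i^m$ converge weakly to $\mu_i$. Hence the $\gamma_m$ are tight and have bounded mass, and a subsequence converges weakly to a measure $\gamma$ of mass at least $2r(\pi)/K$. Conflicts form a closed set, so $\gamma$ is concentrated on them. Integrating bounded nonnegative continuous functions shows that its marginals are at most $\mu_i$. Thus $r(\pi)\le(K/2)C(\pi)$ in general.

Next we show that the minimax risk is attained and equals $r^*=\sup_\pi r(\pi)$. It is at least $r^*$, so we may assume that $r^*<\infty$. Describe a rule by the probabilities $p(i_1,\ldots,i_t;x_1,\ldots,x_{t-1})$, $t\le n$, that it chooses arms $i_1,\ldots,i_t$ when it is given rewards $x_1,\ldots,x_{t-1}$. These functions take values in $[0,1]$ and satisfy

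$$\sum_{i_t}p(i_1,\ldots,i_t;x_1,\ldots,x_{t-1})=p(i_1,\ldots,i_{t-1};x_1,\ldots,x_{t-2}),$$

with right side 1 for $t=1$. Conversely, functions satisfying these conditions almost everywhere define a rule through their successive ratios.

Such collections form a convex, weak-star compact subset of a finite product of spaces $L^\infty(\lambda^{t-1})$. The probability of a sequence of arms is $\int p\prod_{j<t}f_{\theta_{i_j}}(x_j)\,d\lambda^{t-1}$, so each $L(\cdot,\Theta)$ is linear and continuous on this set. By the minimax theorem, for each finite subclass of $\mathcal S$ some rule has risk at most $r^*$ on that subclass. By compactness, some rule has risk at most $r^*$ on all of $\mathcal S$.

It remains to show that $K/2$ is best possible. Take $K$ configurations with normal rewards of common variance. In the $j$th, arm $j$ has mean 1 and the other arms have mean 0. For fixed $n$, as the variance tends to infinity, the total variation distances between the table distributions tend to zero. The minimax regret therefore tends to $n(K-1)/K$.

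On the other hand, $\sum_i(2/K-k_i/n)^+\ge1$ on every conflict. Integrating this inequality gives, for every prior and every variance,

$$C(\pi)\le\sum_{i=1}^K(1-\pi_i)\sum_{k=0}^{n-1}\Big(\frac2K-\frac kn\Big)^+\le(K-1)\Big(\frac2K+\frac{2n}{K^2}\Big).$$

The ratio of $n(K-1)/K$ to the right-hand side is $\frac K2\cdot\frac n{n+K}$, which tends to $K/2$ as $n\to\infty$. □
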